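# The duality gap of gain–loss hedging for American claims in discrete time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a finite-horizon, discrete time market without gain–loss ratios above $\lambda>1$, the gain–loss hedging value of a European claim is a maximum of expectations over martingale measures. We determine how far this representation extends to the seller of a non-negative American claim. With an added supremum over stopping times, it is exact if the filtration is conditionally atomless. In general it is too small. Among markets whose best gain–loss ratio is at most $\kappa\le\lambda$, the worst-case factor is $\lambda\ln\lambda/(\lambda-1)$ for $\kappa=1$ and $\lambda$ for $\kappa=\lambda$. For every $\kappa$ it lies within 2 of $\kappa+(\sqrt\lambda-\sqrt\kappa)^2\ln\lambda/(\lambda-1)$. The lower bounds come from American puts on one stock.

**Keywords:** American claims; gain–loss hedging; duality gap; randomized stopping times; martingales

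## 1. Introduction

A seller who follows the gain–loss criterion of Bernardo and Ledoit [3] accepts a hedge if its expected surplus is at least $\lambda$ times its expected shortfall. Pınar [13] represented the least capital needed for a European claim, in a multiperiod market with infinite state space, as a maximum over the martingale measures whose densities vary by a factor of at most $\lambda$. Biagini and Pınar [4] developed gain–loss duality in semimartingale markets, again for payments at a fixed date.

In superhedging, one passes from European to American claims by adding a supremum over stopping times to the dual formula [10, Chapter 7]. The seller therefore gains nothing from knowing the holder's exercise rule in advance. This fails under transaction costs [5,6] and with statically traded options [1,11], where duality is restored by randomizing the exercise time. For risk-based criteria, Marzban, Delage and Li [12] distinguish prices with and without commitment to an exercise rule, and compute them for recursive risk measures. Belomestny and Krätschmer [2] treat optimal stopping, without hedging, for non-recursive divergence risk measures, and show that randomization can be removed on atomless spaces. We know of no earlier estimate of the gap for gain–loss hedging.

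In this note we find the largest possible ratio between the seller's gain–loss value of a non-negative American claim and the best European value over stopping times. If the reference measure is a martingale measure and there are $n$ exercise dates, the supremum of this ratio is exactly
$$\frac{n(1-\lambda^{-1/n})}{1-\lambda^{-1}},$$
which increases to $\lambda\ln\lambda/(\lambda-1)$. Over all $n$ and all markets covered by [13], it is exactly $\lambda$. The passage from logarithmic to linear growth is governed by the best gain–loss ratio $\kappa$ that the market itself offers. We determine the supremum for every $\kappa$ up to an additive error of 2. In particular, it is asymptotic to $\kappa+\ln\lambda$ as $\lambda\to\infty$.

We first give a randomized dual representation and show that there is no gap in conditionally atomless markets. These two steps adapt known ideas, from [1,6,11] and [2,7] respectively. The main contribution is the matching upper and lower bounds of Sections 4 and 5.

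## 2. Background

Let $(\Omega,\mathcal F,\mathbb P,\{\mathcal F_t\}_{t=0}^T)$ be a filtered probability space with $\mathcal F_0$ trivial. The discounted stock prices form an adapted, integrable process $S$ with values in $\mathbb R^d_+$. We write $\Delta S_t=S_t-S_{t-1}$. Portfolio processes are predictable and, as in [4], bounded. Relations between random variables hold almost surely.

Fix $\lambda>1$ and put
$$u(y)=y_+-\lambda y_-=\min_{1\le\eta\le\lambda}\eta y .\tag{1}$$
The market is *$\lambda$-GLO-free* (free of gain–loss opportunities) if $\mathbb E[u(\sum_t\xi_t\cdot\Delta S_t)]\le0$ for every portfolio process $\xi$. The same term is used with any $\kappa\ge1$ in place of $\lambda$. The gain–loss hedging value $v^{gl}(H)$ of a European claim $H\in L^1_+(\mathcal F_T)$ is the infimum of all $x$ such that $\mathbb E[u(x+\sum_t\xi_t\cdot\Delta S_t-H)]\ge0$ for some $\xi$.

For an integrable random variable $Y$ we write $Y_t=\mathbb E[Y|\mathcal F_t]$. Define the increasing family of linear spaces
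$$\mathcal Z_k=\{Y\in L^\infty(\mathcal F_T):\ \mathbb E[Y\Delta S_t|\mathcal F_{t-1}]=0\text{ for all }t>k\}.$$
The space $\mathcal Z_k$ is stable under multiplication by $\mathcal F_k$-measurable factors, provided the product is bounded. The tower property gives
$$Y\in\mathcal Z_k,\quad Y_k=0\quad\Longrightarrow\quad Y\in\mathcal Z_0.\tag{2}$$
A *$\lambda$-kernel* is an element $Z\in\mathcal Z_0$ with $1\le Z\le\lambda$. The measures with densities $Z/\mathbb E[Z]$, for such $Z$, form the set $\mathcal P(\lambda)$ of [13].

**Theorem 1** ([13, Theorems 2 and 3]; see also [4]). *For $\kappa\ge 1$, the market is $\kappa$-GLO-free if and only if a $\kappa$-kernel exists. In a $\lambda$-GLO-free market,*
$$v^{gl}(H)=\max_{\mathbb Q\in\mathcal P(\lambda)}\mathbb E^{\mathbb Q}[H].$$

In particular, the market is 1-GLO-free exactly when $\mathbb P$ is a martingale measure.

## 3. Gain–loss hedging of American claims

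Throughout this section the market is $\lambda$-GLO-free. An American claim consists of a set $D\subset\{1,\dots,T\}$ of $n$ exercise dates and discounted pay-offs $H_k\in L^1_+(\mathcal F_k)$, $k\in D$. Sums over $k$ run over $D$, and $\tau$ always denotes a $D$-valued stopping time.

A *hedge* is a family $(\xi^k)_{k\in D}$ of portfolio processes with $\xi^k_t=\xi^l_t$ for $t\le\min(k,l)$. The seller follows $\xi^k$ if exercise occurs at $k$. Thus she may react to exercise but cannot anticipate it. With $G^k=\sum_{t=1}^T\xi^k_t\cdot\Delta S_t$, her value is
$$v^a=\inf\{x:\ \text{some hedge satisfies }\mathbb E[u(x+G^\tau-H_\tau)]\ge0\text{ for all }\tau\}.$$
The candidate suggested by Theorem 1 is
$$v^e=\sup_\tau v^{gl}(H_\tau)=\sup_\tau\max_{\mathbb Q\in\mathcal P(\lambda)}\mathbb E^{\mathbb Q}[H_\tau].$$

*Definition 1.* For $1\le\kappa\le\lambda$, let $\Gamma_n(\lambda,\kappa)$ be the supremum of $v^a/v^e$ over all $\kappa$-GLO-free markets and all non-zero American claims with $n$ exercise dates. Put $\Gamma(\lambda,\kappa)=\sup_n\Gamma_n(\lambda,\kappa)$.

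By *weights* we mean non-negative adapted variables $(p_k)_{k\in D}$ with $\sum_kp_k=1$. For $0<r\le1$, the time $\tau_r=\min\{k\in D:\sum_{j\le k}p_j\ge r\}$ is a stopping time. For integrable $X^k$ we have
$$\sum_k\mathbb E[p_kX^k]=\int_0^1\mathbb E[X^{\tau_r}]\,dr.\tag{3}$$

**Lemma 1.** *Let $Z$ be a $\lambda$-kernel. If $m_k\ge0$ are adapted and $\sum_km_k/Z_k\le C$ for a constant $C>0$, then $\sum_k\mathbb E[m_kH_k]\le C\,\mathbb E[Z]\,v^e$.*

*Proof.* Put $a_k=m_k/(CZ_k)$, so that $\mathbb E[m_kH_k]=C\,\mathbb E[a_kZH_k]$. Increase the last $a_k$ until the sum is one, and apply (3) with $X^k=ZH_k\ge0$. ∎

Let $\mathcal D$ be the set of pairs $(p,Y)$, with $p$ a system of weights and $Y=(Y^k)_{k\in D}$, such that
$$p_k\le Y^k\le\lambda p_k,\qquad Y^k\in\mathcal Z_k,\qquad \bar Y:=\sum_kY^k\in\mathcal Z_0.\tag{4}$$

**Theorem 2.** *In a $\lambda$-GLO-free market,*
$$v^a=\max_{(p,Y)\in\mathcal D}\frac{\sum_k\mathbb E[Y^kH_k]}{\mathbb E[\bar Y]}\ \ge\ v^e.\tag{5}$$

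*Proof.* Let $\mathcal B$ be the set of pairs with $\mathcal F_T$-measurable $Y^k$ that satisfy the first condition in (4). It is convex and weak\* compact in $(L^\infty)^{2n}$, and $\mathcal D$ is a closed subset. For a $\lambda$-kernel $Z$ and a stopping time $\tau$, the pair $p_k=\mathbf 1_{\{\tau=k\}}$, $Y^k=p_kZ$ belongs to $\mathcal D$. Hence the maximum $v^*$ in (5) exists and is at least $v^e$.

By (1) and (3),
$$\inf_\tau\mathbb E[u(x+G^\tau-H_\tau)]=\min_{\mathcal B}\sum_k\mathbb E[Y^k(x+G^k-H_k)].$$
Let $f(x)$ be the supremum of this quantity over hedges. The sum is continuous and affine in each of $(p,Y)$ and the hedge. By the minimax theorem [14], we may exchange supremum and minimum.

Every hedge is the sum of a portfolio common to all $k$ and of portfolios used only after exercise at one given $k$. Therefore the linear functional $\sum_k\mathbb E[Y^kG^k]$ vanishes on all hedges exactly when $(p,Y)\in\mathcal D$. Otherwise its supremum is infinite. It follows that
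$$f(x)=\min_{\mathcal D}\Big(x\,\mathbb E[\bar Y]-\sum_k\mathbb E[Y^kH_k]\Big).$$
Since $\mathbb E[\bar Y]\ge1$, this is positive for $x>v^*$ and negative for $x<v^*$. Thus $v^a=v^*$. ∎

An *$\mathcal F_{k-1}$-atom of $\mathcal F_k$* is a set $B\in\mathcal F_k$ of positive probability on which the traces of the two $\sigma$-fields agree up to null sets. There is none if, for instance, some stock price at time $k$ has a continuous conditional distribution given $\mathcal F_{k-1}$.

When there is no such atom, the conditional Lyapunov theorem [8,9] states the following. For every $\mathcal F_k$-measurable $p\in[0,1]$ and every integrable random vector $W$, there is $A\in\mathcal F_k$ with
$$\mathbb E[(\mathbf 1_A-p)W|\mathcal F_{k-1}]=0.\tag{6}$$

**Theorem 3.** *Suppose that the market is $\lambda$-GLO-free and that $\mathcal F_k$ has no $\mathcal F_{k-1}$-atom for any $k\in D$. Then $v^a=v^e$.*

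*Proof.* Take a maximizer in (5). We make its weights $\{0,1\}$-valued one date at a time. Suppose this has been done before $k$. On $B=\{0<p_k<1\}$ all earlier weights then vanish. Define
$$U=\mathbf 1_B\Big(\frac{Y^k}{p_k}-\frac{\sum_{j>k}Y^j}{1-p_k}\Big),\qquad V=\mathbf 1_B\Big(\frac{Y^kH_k}{p_k}-\frac{\sum_{j>k}Y^jH_j}{1-p_k}\Big).$$
By (4), $U$ is bounded and $V$ is integrable. Moreover $U\in\mathcal Z_k$, because $\sum_{j>k}Y^j=\bar Y-\sum_{j\le k}Y^j$.

Choose $A$ by (6) for $p=p_k$ and $W=(U,U\Delta S_k,V)$. On $B$, multiply $(p_k,Y^k)$ by $\mathbf 1_A/p_k$, and multiply each $(p_j,Y^j)$ with $j>k$ by $\mathbf 1_{A^c}/(1-p_k)$. We again obtain weights, and the first two conditions in (4) persist.

The change in $\bar Y$ is $(\mathbf 1_A-p_k)U$. By (6) it lies in $\mathcal Z_{k-1}$ and has zero conditional mean given $\mathcal F_{k-1}$, so it lies in $\mathcal Z_0$ by (2). The numerator in (5) changes by $\mathbb E[(\mathbf 1_A-p_k)V]=0$. Hence the new pair is also a maximizer.

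At the end, $p_k=\mathbf 1_{\{\tau=k\}}$ and $Y^k=p_k\bar Y$ for some stopping time $\tau$. Since $\bar Y$ is a $\lambda$-kernel, $v^a\le v^e$. ∎

## 4. Upper bounds for the duality gap

Fix a maximizer in (5) and put $m_k=\mathbb E[Y^k|\mathcal F_k]\in[p_k,\lambda p_k]$. By Lemma 1, the inequality $v^a\le Cv^e$ follows once we find a $\lambda$-kernel $Z$ with
$$\mathbb E[Z]=\mathbb E[\bar Y],\qquad\sum_k\frac{m_k}{Z_k}\le C.\tag{7}$$
The choice $Z=\bar Y$ gives $C=\lambda$. To do better, we alter the behaviour of $\bar Y$ after exercise.

**Lemma 2.** $\displaystyle\Gamma_n(\lambda,1)\le\frac{\lambda}{\lambda-1}\,n(1-\lambda^{-1/n})$.

*Proof.* Since $S$ is a martingale, $m_k\in\mathcal Z_k$. Thus $m_k-Y^k\in\mathcal Z_0$ by (2), and $Z=\sum_km_k$ is a $\lambda$-kernel with the required mean. Consider
$$w'=\sum_{j\le k}m_j+\sum_{j>k}p_j,\qquad W'=\sum_{j\le k}m_j+\lambda\sum_{j>k}p_j .$$
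Both are $\mathcal F_k$-measurable, and $Z_k\ge w'$. Let $w,W$ be the same quantities at the preceding exercise date, with initial values $1,\lambda$. Then $W\le\lambda w$ and
$$w'-w=m_k-p_k,\qquad W-W'=\lambda p_k-m_k\ge0 .$$
For $r_k=(W'/w')/(W/w)$ we obtain
$$1-r_k=\frac{w'-w}{w'}+\frac w{w'}\,\frac{W-W'}{W}\ \ge\ \frac{\lambda(w'-w)+W-W'}{\lambda w'}\ \ge\ \frac{\lambda-1}{\lambda}\,\frac{m_k}{Z_k}.$$
At the last date $W'=w'$, so $\prod_kr_k=1/\lambda$. The arithmetic–geometric mean inequality gives $\sum_k(1-r_k)\le n(1-\lambda^{-1/n})$, which proves (7) with the stated constant. ∎

In a general market we cannot freeze $Y^k$ at its conditional mean. Instead we gradually replace $\bar Y$ by a multiple of a $\kappa$-kernel. Put
$$\theta=\frac{(\sqrt\lambda-\sqrt\kappa)^2}{\lambda-1}\in[0,1).$$

**Lemma 3.** $\Gamma(\lambda,\kappa)\le\kappa+\theta\ln\lambda+2$.

*Proof.* We first construct $Z$ and then estimate the sum in (7). Let $M$ be $\lambda/\kappa$ times a $\kappa$-kernel, so that $M\in\mathcal Z_0$ and $\lambda/\kappa\le M\le\lambda$.

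*Construction.* We go through the exercise dates in order and declare some of them *active*, in an adapted way. On reaching $k$, let $I$ be the random set of earlier active dates. We maintain
$$q=1-\sum_{j\in I}p_j>0,\qquad X=\frac1q\sum_{j\in D\setminus I}Y^j,\qquad Z=(1-\rho)X+\rho M,$$
where $\rho\in[0,1)$ is $\mathcal F_{k-1}$-measurable and $Z$ is a $\lambda$-kernel. By (4) and the identity $qX=\bar Y-\sum_{j\in I}Y^j$, we have $1\le X\le\lambda$ and $X\in\mathcal Z_k$. Initially $I=\emptyset$ and $\rho=0$.

The date $k$ is active on the event $\{m_k>\kappa p_kZ_k\}$. Off this event nothing is changed. On it, write
$$z=m_k/p_k\le\lambda,\qquad y=Z_k,\qquad\mu=M_k.$$
Then $y<z/\kappa\le\mu$, and hence $X_k\le y<z$. This forces $p_k<q$, since $p_k=q$ would give $X_k=z$.

Put $q'=q-p_k$, $X'=(qX-Y^k)/q'$ and $x=X'_k\ge1$. Since $X_k$ is a proper convex combination of $x$ and $z$, we have $x<X_k$. Define $\rho'=(y-x)/(\mu-x)<1$ and $\delta=\rho'-\rho$. Then
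$$\delta(\mu-x)=(1-\rho)(X_k-x)=(1-\rho)\frac{p_k}{q}(z-x)>0.\tag{8}$$

The variable $Z'=(1-\rho')X'+\rho'M$, taken equal to $Z$ off the active event, lies in $\mathcal Z_k$ and in $[1,\lambda]$. Also $Z'_k=Z_k$. By (2), it is a $\lambda$-kernel, and its conditional means up to time $k$ are those of $Z$. We continue with the primed quantities. The final kernel has mean $\mathbb E[\bar Y]$, and its conditional mean at each date $k$ is the value $Z_k$ used at that step.

*Estimate.* At an inactive date, $m_k/Z_k\le\kappa p_k$. At an active date, the excess is
$$e=\frac{m_k}{Z_k}-\kappa p_k=\frac{p_k(z-\kappa y)}{y}.$$
From (8) and $q\le1$,
$$(1-\rho)e\le\delta\,\frac{z-\kappa y}{z-x}\,\frac{\mu-x}{y}.\tag{9}$$
We bound the right side in two ways.

First, $y=(1-\rho')x+\rho'\mu$ and $\kappa\mu\ge z$ imply $z-\kappa y\le(1-\rho')(z-x)$. Thus
$$e\le\delta\,\frac{\mu-x}{y}\le\delta\min\{\lambda,1/\rho'\}.\tag{10}$$

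Second, since $1\le x\le y\le\kappa y<z\le\lambda$,
$$\frac{z-\kappa y}{z-x}\le\frac{\lambda-\kappa y}{\lambda-x},\qquad\frac{y-x}{\lambda-x}\le\frac{y-1}{\lambda-1}.$$
Substituting $\mu-x=(y-x)/\rho'$ in (9) gives
$$(1-\rho)e\le\frac\delta{\rho'}\,\frac{\lambda+\kappa-\kappa y-\lambda/y}{\lambda-1}\le\frac{\theta\delta}{\rho'}.\tag{11}$$

By (10), $\rho e\le\delta$. Using (10) and (11) for $(1-\rho)e$, we get
$$e\le\delta\big(1+\min\{\lambda,\theta/\rho'\}\big)\le\int_\rho^{\rho'}\big(1+\min\{\lambda,\theta/r\}\big)\,dr.$$
Along each path, the intervals $(\rho,\rho')$ are disjoint subsets of $(0,1)$. Splitting the integral over $(0,1)$ at $1/\lambda$ bounds the total excess by $2+\theta\ln\lambda$. This proves (7) with the stated constant. ∎

## 5. The size of the duality gap

We now construct markets that match these bounds. A *design* is a sequence of steps $(\gamma_t,\ell_t)\in(0,1]\times(1,\lambda]$, $t=1,\dots,n$, in which the last step, and no other, equals $(1,\lambda)$. Put
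$$\beta_t=\frac{\gamma_t\ell_t}{\lambda},\qquad\varphi_t(y)=(1-\gamma_t)y+\gamma_t\ell_t,\qquad\pi_t=\frac{\gamma_t(\ell_t-1)}{\lambda-1}.$$
Starting from $z_0=s_0=1$, define
$$z_t=\varphi_t(z_{t-1}),\qquad p_t=\pi_ts_{t-1},\qquad s_t=s_{t-1}-p_t,\qquad\Lambda=\lambda\sum_{t=1}^n\frac{p_t}{z_t}.$$
Since $\pi_n=1$, the constants $p_t$ are weights.

The associated market has horizon $n$ and depends on a small $\varepsilon>0$. Let $B_0=\Omega$. At time $t$, the event $B_{t-1}$ splits into $A_t,B_t,C_t$, with conditional probabilities $1-2\varepsilon,\varepsilon,\varepsilon$. The events $A_t$ and $C_t$ do not split again.

Fix any strike $K>0$ and interest rate $r>0$, and let $K_t=K(1+r)^{-t}$. There is one stock, with discounted price given by $S_0=K$ and
$$\Delta S_t=\sigma_t\big(\beta_t\mathbf 1_{C_t}-\mathbf 1_{B_t}+\varepsilon(1-\gamma_t)\mathbf 1_{B_{t-1}}\big).$$
The constant $\sigma_t$ is chosen so that $S_t=K_t-\varepsilon^{n+1-t}/z_t$ on $B_t$. As $\varepsilon\to0$, we have $\sigma_t\to K_{t-1}-K_t>0$. So for small $\varepsilon$ the stock is positive, and on $A_t\cup C_t$ it stays above $K_t$. The American put with exercise dates $1,\dots,n$ therefore has discounted pay-off
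$$H_t=(K_t-S_t)_+=\frac{\varepsilon^{n+1-t}}{z_t}\mathbf 1_{B_t}.$$

Write $Y(B)=\mathbb E[Y|B]$. The condition $\mathbb E[Y\Delta S_t|\mathcal F_{t-1}]=0$ becomes
$$Y(B_t)=(1-\gamma_t)Y(B_{t-1})+\beta_tY(C_t).\tag{12}$$

**Lemma 4.** *For every design, the market is $\lambda$-GLO-free for small $\varepsilon$, and the put satisfies $\liminf_{\varepsilon\to0}v^a/v^e\ge\Lambda$.*

*Proof.* We first bound $v^e$. For a $\lambda$-kernel $Z$, equation (12) gives $Z(B_t)\le\varphi_t(Z(B_{t-1}))$. As $\mathbb E[Z]\ge1$, induction yields $Z(B_t)\le z_t\mathbb E[Z]$. If $\tau=t$ on $B_n$, then $H_\tau=H_t$, because each $B_j$ is an atom of $\mathcal F_j$ containing $B_n$. Since $\mathbb P(B_t)=\varepsilon^t$, we conclude that $v^e\le\varepsilon^{n+1}$.

Next we construct an element of $\mathcal D$. Let $w_0=(1+\lambda)/2$ and $w_t=\varphi_t(w_{t-1})$. For fixed $\delta\in(0,1)$, put
$$f_t=1-\delta+\delta w_t,\qquad g_t=(1-\delta)\lambda+\delta w_t.$$
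The map $\varphi_t$ is affine and $\varphi_t(1)=1-\pi_t+\pi_t\lambda$. Hence
$$s_{t-1}\varphi_t(f_{t-1})=s_tf_t+p_tg_t.\tag{13}$$

For $k=1,\dots,n$, set $y^k_t=f_t$ for $t<k$, $y^k_k=g_k$, and $y^k_t=\varphi_t(y^k_{t-1})$ for $t>k$. These numbers lie in $[1,\lambda]$. For $t<n$ they lie in $(1,\lambda)$, since $\varphi_t$ then preserves this open interval. Define $\eta^k$ to be $\lambda$ on each $C_t$, to be $y^k_n$ on $B_n$, and to be
$$\frac{y^k_{t-1}-\varepsilon\varphi_t(y^k_{t-1})-\varepsilon\lambda}{1-2\varepsilon}\quad\text{on }A_t.$$
For small $\varepsilon$ we have $1\le\eta^k\le\lambda$. Let $Y^k=p_k\eta^k$.

Backward induction gives $\eta^k(B_t)=y^k_t$ for $t\ge k$. Thus $Y^k$ satisfies (12) for $t>k$, that is, $Y^k\in\mathcal Z_k$.

For $R^t=\sum_{k\ge t}Y^k$ we claim that
$$R^t(B_t)=s_{t-1}\varphi_t(f_{t-1}),\qquad R^t(B_{t-1})=s_{t-1}f_{t-1}.$$
We argue backwards, starting from $R^{n+1}=0$ and $s_n=0$. The second identity for $t+1$ gives $R^t(B_t)=p_tg_t+s_tf_t$, which by (13) is the first identity for $t$. Averaging over $A_t,B_t,C_t$ then gives the second.

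Since $R^t(C_t)=\lambda s_{t-1}$, the variable $R^t$ satisfies (12) at time $t$. So does $\bar Y=R^t+\sum_{k<t}Y^k$. Hence $\bar Y$ is a $\lambda$-kernel with mean $f_0$, and $(p,Y)\in\mathcal D$. By Theorem 2,
$$v^a\ge\varepsilon^{n+1}\sum_k\frac{p_kg_k}{f_0z_k}.$$
Let $\varepsilon\to0$ and then $\delta\to0$. ∎

Call a step *fair* if $\ell_t=\lambda$. A suitable $\gamma_t$ then produces any prescribed $z_t\in(z_{t-1},\lambda]$. In a fair step, $s$ and $\lambda-z$ are both multiplied by $1-\gamma_t$. Therefore the contribution to $\Lambda$ is
$$\frac{\lambda p_t}{z_t}=\frac{\lambda s_{t-1}}{\lambda-z_{t-1}}\Big(1-\frac{z_{t-1}}{z_t}\Big),\tag{14}$$
and the first factor is constant along any run of fair steps.

*Example 1.* Take $n$ fair steps with $z_t=\lambda^{t/n}$. Constants satisfy (12), so $\mathbb P$ is a martingale measure. By (14),
$$\Lambda=\frac\lambda{\lambda-1}\,n(1-\lambda^{-1/n}).$$
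Thus the bound of Lemma 2 is sharp for every $n$ and $\lambda$.

*Example 2.* Let $1<\kappa<\lambda$, and put $b=\sqrt{\lambda/\kappa}$ and $x=(b-1)\ln\kappa/(\lambda-1)$. Use four blocks of $m$ steps each, followed by the step $(1,\lambda)$. The last column gives the limit, as $m\to\infty$, of each block's contribution to $(1-1/\lambda)\Lambda$.

| Block | Steps | Values of $z_t$ | Contribution |
|---|---|---|---|
| 1 | fair | geometric, from $1$ to $b$ | $\ln b$ |
| 2 | $(1-\kappa^{-1/m},\,b)$ | $b$ | $(1-e^{-x})(\kappa b-1)$ |
| 3 | fair | geometric, from $b$ to $b^2$ | $e^{-x}\ln b$ |
| 4 | $(1,\,b^2)$ | $b^2$ | $e^{-x}(\kappa-1)$ |

Indeed, block 1 leaves $s=(\lambda-b)/(\lambda-1)$. Block 2 multiplies $s$ by a factor tending to $e^{-x}$. In the limit, block 3 leaves $s=e^{-x}(\lambda-b^2)/(\lambda-1)$ and block 4 leaves $s=0$. Blocks 1 and 3 are evaluated by (14). Blocks 2 and 4 contribute to $\Lambda$ the decrease of $s$ times the constant $\lambda/z_t$. Summing, $\Lambda$ tends to
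$$F(\kappa)=\frac\lambda{\lambda-1}\Big[\kappa-1+2\ln b+(1-e^{-x})\big(\kappa(b-1)-\ln b\big)\Big].\tag{15}$$

It remains to bound the gain–loss ratios in this market. Let $\nu_0=\kappa$ and $\nu_t=(1-\gamma_t)\nu_{t-1}+\kappa\beta_t$. Then $\nu_t$ is a convex combination of $\nu_{t-1}$ and $\ell_t/b^2\le\kappa$. It equals $\kappa$ in block 1. It is at least $\kappa(\kappa^{-1/m})^m=1$ in block 2. It remains at least 1 afterwards, because then $\ell_t\ge b^2$. Hence $1\le\nu_t\le\kappa$.

Define $N$ to be $\kappa$ on each $C_t$, to be $\nu_n$ on $B_n$, and to be $(\nu_{t-1}-\varepsilon\nu_t-\varepsilon\kappa)/(1-2\varepsilon)$ on $A_t$. Then $N(B_t)=\nu_t$, so $N\in\mathcal Z_0$ by (12). Its values lie within $O(\varepsilon)$ of $[1,\kappa]$. For every $\kappa'>\kappa$, the market is therefore $\kappa'$-GLO-free when $\varepsilon$ is small.

Lemma 4 now gives $\Gamma(\lambda,\kappa')\ge F(\kappa)$ for $1<\kappa<\kappa'\le\lambda$. The function $F$ extends continuously to $[1,\lambda]$, with $F(1)=\lambda\ln\lambda/(\lambda-1)$ and $F(\lambda)=\lambda$. Letting $\kappa\uparrow\kappa'$, and using Example 1 at the left endpoint, we obtain
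$$\Gamma(\lambda,\kappa)\ge F(\kappa)\qquad(1\le\kappa\le\lambda).$$

Finally we estimate $F$. The bracket in (15) is non-negative, so the factor in front may be dropped. We use $x-x^2/2\le1-e^{-x}\le x$, together with $x\kappa(b-1)=\theta\ln\kappa$, $\ln\kappa+2\ln b=\ln\lambda$ and $\theta\le1$. This gives
$$F(\kappa)\ge\kappa-1+\theta\ln\lambda-\tfrac12x\ln\lambda .$$
Since $(b-1)/(\lambda-1)\le b/\lambda=1/\sqrt{\kappa\lambda}$, we have
$$x\ln\lambda\le\frac{\ln\kappa}{\sqrt\kappa}\,\frac{\ln\lambda}{\sqrt\lambda}\le\frac4{e^2}<1 .$$
Together with the upper bounds of Section 4, these estimates establish our main result.

**Theorem 4.** *Let $\lambda>1$.*

(a) *For markets in which $\mathbb P$ is a martingale measure,*
$$\Gamma_n(\lambda,1)=\frac{n(1-\lambda^{-1/n})}{1-\lambda^{-1}},\qquad\Gamma(\lambda,1)=\frac{\lambda\ln\lambda}{\lambda-1}.$$

(b) *For the class of all $\lambda$-GLO-free markets, $\Gamma(\lambda,\lambda)=\lambda$.*

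(c) *For every $\kappa\in[1,\lambda]$,*
$$\left|\,\Gamma(\lambda,\kappa)-\kappa-\frac{(\sqrt\lambda-\sqrt\kappa)^2}{\lambda-1}\ln\lambda\,\right|\le2 .$$

*All the lower bounds hold already for American puts on one stock, with any fixed positive interest rate, in finite trees with at most three branches per node.*

Since $0\le1-\theta\le2\sqrt{\kappa/\lambda}$, part (c) implies that $\Gamma(\lambda,\kappa)/(\kappa+\ln\lambda)\to1$ as $\lambda\to\infty$, uniformly in $\kappa\in[1,\lambda]$.

The smallest case shows the source of the gap from the seller's side.

*Example 3.* Take Example 1 with $n=2$ and $\lambda=4$, so that $\gamma_1=1/3$ and $\gamma_2=1$. Measure capital in units of $\varepsilon^3$. Suppose the seller shorts $c\varepsilon^2/\sigma_1$ shares in the first period, where $0\le c\le1/2$, and holds no stock in the second. As $\varepsilon\to0$, she needs capital $2-2c$ against exercise at date 1, and $1+c$ against exercise at date 2. If she knew the date, capital 1 would suffice in either case. But the protection against early exercise is wasted if the holder waits. Her best compromise is $c=1/3$, which costs $4/3=\Gamma_2(4,1)$.

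We have not determined $\Gamma(\lambda,\kappa)$ exactly for $1<\kappa<\lambda$, nor the constants $\Gamma_n(\lambda,\kappa)$ for $\kappa>1$. The buyer's problem, in which one agent chooses both the exercise time and the hedge, requires a separate analysis.
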